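# Learning Informative Missingness from the Matrix Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a matrix of categorical responses in which each entry is observed with a probability that is an unknown function of its value. We determine when this mechanism can be learned without covariates, an outcome model or a rank assumption. The information about it is governed by how well one entry can be predicted from the others. We construct a confidence set that is valid in finite samples for every matrix. Each sequence of matrices with nondegenerate responses has a critical number of observations per row. Above it, our set shrinks at the rate $N^{-1/2}$, where $N$ is the number of observed entries. Below it, no valid set does so, even one designed with knowledge of the response probabilities up to the order of the rows and columns. The critical number is finite exactly when no recoding of the responses is quasirandom. A polynomial-time version attains the rate $N^{-1/2}$ whenever an explicit spectral ratio exceeds one. This constant cannot be lowered, even if only consistency is required.

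**keywords:** matrix completion, informative missingness, shadow variable, instance optimality, phase transition

## 1. Motivation and Introduction

Suppose that four out of five reviews posted on a restaurant website are favorable. Perhaps diners are usually pleased, or perhaps pleased diners are more likely to write. Any completion of the table of reviews has to decide between these explanations. Let $Y_{ij}\in\{1,\dots,K\}$ be the score that customer $i\le n$ would give restaurant $j\le m$, and let $R_{ij}$ indicate that it is posted. Given the matrix $\mathbf Y$, the indicators are independent and

$$\Pr(R_{ij}=1\mid \mathbf Y)=\pi_{Y_{ij}},\tag{1}$$

where $\pi\in(0,1]^K$ is unknown. Once $\pi$ is known, inverse weighting removes the selection bias. Learning $\pi$ is therefore the step that separates informative from ordinary matrix completion.

Jin, Ma and Jiang (2022) regard the biased sample alone as insufficient. They rely on a generalized linear model and on covariates that affect the response but not the missingness, usually called shadow variables. Later methods dispense with covariates but recover the parameter matrix only up to a shift (Li et al., 2024; A et al., 2025). For binary responses under (1), that shift is exactly the selection bias.

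The obstacle is real when the entries are independent with a common law $\mu$, since the data then reveal only the products $\pi_k\mu_k$. A matrix worth completing, however, has entries that help predict one another. We show that these predictions can serve as shadow variables, and that up to constants they carry all the information about $\pi$. The results are as follows.

1. The information about $\pi$ is bounded above and below by the sample size times the second moment matrix of the best leave-one-out prediction (Theorem 1).
2. One procedure, valid for every matrix, attains this information in the sparse regime without knowing anything about the matrix (Theorem 2). This gives the exact threshold for root-$N$ inference, matrix by matrix (Corollary 1).
3. Root-$N$ inference takes polynomial time above an explicit spectral threshold (Theorem 3), and that threshold is sharp in the worst case (Theorem 4).

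Section 2 describes the procedure and Section 3 gives its statistical properties. Section 4 treats computation and Section 5 works out two examples. Earlier work is discussed in Section 6, and Section 7 concludes. The proofs are in the Appendix.

## 2. Methodology

Write $e=(i,j)$ for a cell and $d=\sqrt{mn}\ge3$. The data are $O_e=R_eY_e\in\{0,\dots,K\}$. We estimate the weights $w_0=(1/\pi_1,\dots,1/\pi_K)^{\rm T}$. Whatever $\mathbf Y$ is,

$$E(R_e\,w_{0,Y_e}-1\mid\mathbf Y)=0.\tag{2}$$

Hence every matrix $M$ built from other cells supplies a linear estimating equation. The constant matrix supplies one, and we need $K$.

Let $\langle A,B\rangle=(mn)^{-1}\sum_eA_eB_e$ and $\|A\|=\langle A,A\rangle^{1/2}$. To *standardize* a nonzero matrix is to divide it by $\|A\|$ and then clip its entries to $[-\log d,\log d]$. We call the result an *instrument*. Fix $\alpha\in(0,1/3)$ and $\epsilon\in(0,1/4]$.

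**Step 1.** Draw independent marks $T_e\sim U(0,1)$ and $\tau\sim U(1-\epsilon,1)$. Put $O^t_e=O_eI(T_e\le t)$, so that $\mathbf O^t$ is a sample under the mechanism $t\pi$. Reserve the folds $B_1=\{e:1-2\epsilon<T_e\le1-\epsilon\}$ and $B_2=\{e:T_e>1-\epsilon\}$.

**Step 2.** For each $t=\tau(1-2\epsilon)(1-\epsilon)^j$ with $j=0,1,\dots,\lfloor d\rfloor$, compute from $\mathbf O^t$ a finite list $\mathcal L_t$ of instruments that includes the matrix of ones. External randomization is allowed. Let $\mathcal L=\bigcup_t\mathcal L_t$.

**Step 3.** For $r=1,2$, define $g^{(r)}(M)\in\mathbb R^K$ by
$$g^{(r)}_k(M)=(\epsilon mn)^{-1}\sum_{e\in B_r}M_eI(O_e=k).$$
Select $M^1,\dots,M^K\in\mathcal L$ to maximize $|\det\{g^{(1)}(M^1),\dots,g^{(1)}(M^K)\}|$.

**Step 4.** Let $U_l(w)=\sum_{e\in B_2}M^l_e(R_ew_{Y_e}-1)$. Let $\widehat w$ solve $U_1=\dots=U_K=0$, and report

$$\mathcal C=\Big\{w\in\mathbb R^K:\ U_l(w)^2\le K\alpha^{-1}\|w\|_\infty\sum_{e\in B_2}(M^l_e)^2,\quad l=1,\dots,K\Big\}.$$

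We use two kinds of lists. The polynomial-time lists appear in Section 4. The *exhaustive lists* are defined as follows.

Split the rows into at most $d^{1/4}$ intervals, and likewise the columns. A *block model* is an array $q=(q_{ek})$, $1\le k\le K$, that is constant in $e$ on the resulting blocks and takes values in $d^{-3/2}\mathbb Z\cap(0,1/(2K)]$. It defines a law $Q_q$: independently, cell $e$ shows $k$ with probability $q_{ek}$ and otherwise shows 0, and then the rows and columns are permuted uniformly at random. Besides the matrix of ones, $\mathcal L_t$ contains the standardization of every nonzero matrix with entries

$$\sum_{k=1}^Kv_k\,Q_{\tau q}(O_e=k\mid \mathbf O_{-e}=o_{-e}).\tag{3}$$

Here $q$ is a block model, $v$ is an integer vector with $\|v\|_\infty\le d^2$, and $o$ is an array that differs from $\mathbf O^t$ in at most $d^{2/3}$ cells. The subscript $-e$ removes cell $e$. Direct counting gives $\log|\mathcal L|=O(d^{2/3}\log d)$.

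## 3. Statistical Properties

### 3.1 Additional Notation

A random set is *valid* if it contains $w_0$ with probability at least $1-\alpha$ for every fixed $\mathbf Y$ and every $\pi$. It is then valid for every random $\mathbf Y$ too. We measure its size on the relative scale,
$$\operatorname{diam}(\mathcal C)=\sup_{w,w'\in\mathcal C}\|\pi\circ(w-w')\|_2,$$
where $\circ$ is the entrywise product.

To study size, let the $Y_e$ be independent with probability vectors $p_e$, and write $\mathbf P=(p_e)$ and $\mu=(mn)^{-1}\sum_ep_e$. Point masses are allowed, so every fixed matrix is included. A *recoding* is a vector $h\in\mathbb R^K$. The matrix $\mathbf P[h]$ has entries $h^{\rm T}p_e$. Define
$$\theta(\mathbf P)=\min_{\|h\|_2=1}\|\mathbf P[h]\|_{op}/d .$$
Thus $\theta(\mathbf P)\to0$ means that some recoding is quasirandom: its expected sum over every rectangle is $o(mn)$.

If $\mathbf P$ is itself random, the best prediction of $Y_e$ from the other cells is $\widehat p_e=E(p_e\mid\mathbf O_{-e})$. Define
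$$\Gamma(\pi)=\frac1{mn}\sum_eE(\widehat p_e\widehat p_e^{\rm T}),\qquad \gamma(\pi)^2=\text{the smallest eigenvalue of }\Gamma(\pi).$$
For a fixed $\mathbf P$, these quantities refer to the *shuffled* array, whose rows and columns are permuted uniformly at random. They then describe a forecaster who knows the array but not which row or column is which. By Jensen's inequality, $\Gamma(t\pi)$ is nondecreasing in $t$ in the semidefinite order.

### 3.2 Conditions

Fix $\kappa\in(0,1)$ and $D\ge1$.

**(C1)** For some $\rho\in(0,1]$, $\kappa\rho\le\pi_k\le\rho$ for all $k$. We put $N=\rho mn$.

**(C2)** $\kappa\le m/n\le1/\kappa$, and $s\in(0,1-3\epsilon]$ is a number with $\kappa\le s\rho d\le D$.

**(C3)** $\rho\le1/2$ and $p_{ek}\ge\kappa$ for all $e,k$.

Under (C1), the expected number of observed entries is between $\kappa N$ and $N$. Condition (C2) singles out a subsample with a bounded expected number of entries per row. It puts no upper bound on $\rho$, because $s$ may be small. The procedure does not use $s$ or $\rho$. Condition (C3) is needed only for the information bounds and the impossibility statements.

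Constants $c,C$ depend only on $K,\kappa,\epsilon$ unless stated otherwise. Limits are taken as $d\to\infty$, uniformly over $\mathbf P,\pi,s$ satisfying the hypotheses.

### 3.3 Statistical Guarantee for $\mathcal C$ and $\widehat w$

The first result separates validity, which is automatic, from precision. Define the strength of the lists by
$$G=\min_{\|h\|_2=1}\max\{|\langle M,\mathbf P[h]\rangle|:\ M\in\mathcal L_t,\ t\rho d\le2D\}.$$

**Lemma 1** *For any lists, $\mathcal C$ is valid. Assume further (C1), (C2) and $\log|\mathcal L|=O(d^{3/4})$, and fix $g_0>0$. Outside an event of probability $o(1)$, if $G\ge g_0$ then $\widehat w$ exists, is unique, and*
$$\operatorname{diam}(\mathcal C)\le \frac{C}{G\sqrt{\alpha N}}.$$

The estimator $\widehat w$ lies in $\mathcal C$ and does not depend on $\alpha$. Each upper bound below therefore gives $\|\pi\circ\widehat w-\mathbf 1\|_2=O_p(N^{-1/2})$. The estimator $\widehat\mu_k=\widehat w_k\,\#\{e:O_e=k\}/(mn)$ of the full-data distribution has the same rate. If (1) holds conditionally on covariates, then $\exp(d^{3/4})$ standardized covariate matrices may be added to the lists without affecting the lemma.

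The next theorem is nonasymptotic. It identifies $N\Gamma$ as the information about the mechanism.

**Theorem 1** *Let $\mathbf P$ have any distribution, assume (C1) and (C3), and let $Q$ be the law of $\mathbf O$. Let $\|h\|_2\le c$ and $\pi'_k=\pi_k/(1+h_k)$.*

*(a) If $Q'$ is the law of the data for any random response matrix under $\pi'$, then*
$$\mathrm{KL}(Q\|Q')\ge cN\,h^{\rm T}\Gamma\{(1-\epsilon)\pi\}h.$$

*(b) If $Q'$ arises from $\pi'$ and $p'_{ek}=(1+h_k)p_{ek}-I(k=1)\,h^{\rm T}p_e$, then*
$$\mathrm{KL}(Q'\|Q)\le CN\,h^{\rm T}\Gamma\{(1+\epsilon)\pi\}h.$$

*(c) Under $Q$, with probability at least $1-3\alpha$, any given valid set has diameter at least*
$$c\min\left[1,\ \frac{\alpha}{\gamma\{(1+\epsilon)\pi\}\sqrt N}\right].$$

The idea behind (b) is as follows. Multiplying $p_{ek}$ by $1+h_k$ would hide the change of mechanism perfectly, but the probabilities would sum to $1+h^{\rm T}p_e$. Repairing the sum leaves a faint copy of $\mathbf P[h]$ in the data. The proof shows that this copy is visible only to the extent that the other cells already predict it.

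We now show that one procedure attains the bound in (c) without knowing the array.

**Theorem 2** *Let $\mathbf P$ be any fixed array. Assume (C1), (C2) and $\gamma(s\pi)\ge\gamma_0$ for a fixed $\gamma_0>0$. With the exhaustive lists,*
$$\operatorname{diam}(\mathcal C)\le\frac{C}{\gamma(s\pi)\sqrt{\alpha N}}$$
*with probability $1-o(1)$. The constant $C$ does not depend on $D$ or $\gamma_0$.*

When $\rho d$ is bounded we may take $s=1-3\epsilon$. The upper and lower bounds then differ only by constants and an arbitrarily small change in the sampling rate. This yields an exact threshold.

**Corollary 1** *Consider any sequence of fixed arrays with $m\asymp n$ and with all $p_{ek}$ bounded away from zero. Let $\pi=ba/d$, where the positive vector $a$ and the number $b>0$ are fixed. Put*
$$b_*=\inf\{b>0:\ \liminf\gamma(ba/d)>0\}\in[0,\infty].$$

*(a) If $b>b_*$ and $\epsilon$ is small enough, the exhaustive lists give $\operatorname{diam}(\mathcal C)=O_p(N^{-1/2})$.*

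*(b) If $b<b_*$, no valid set has diameter $O_p(N^{-1/2})$ for the shuffled arrays.*

*(c) $b_*<\infty$ if and only if $\liminf\theta(\mathbf P)>0$.*

The set in (b) may be tailored to both $\mathbf P$ and $\pi$. Part (c) says that quasirandom recodings are the only obstruction to root-$N$ inference from boundedly many entries per row.

## 4. Computational Algorithm and Its Threshold

We now replace (3) by sums over paths. For a score vector $z=(z_0,\dots,z_K)$, let $Z_e=z_{O^t_e}$. Regard the cells as edges of the complete bipartite graph on rows and columns. Let $\ell$ be the smallest odd integer with $(1+\epsilon/2)^\ell\ge d$, and define

$$A_{ij}=\sum_{\text{paths}}\ \prod_{e\in\text{path}}Z_e,\tag{4}$$

where the sum runs over self-avoiding paths of length $\ell$ from row $i$ to column $j$.

We approximate $A$ by color coding (Alon et al., 1995), as Hopkins and Steurer (2017) do for community detection. Color the vertices independently with $\ell+1$ colors. A path receives distinct colors with probability $p_\ell=(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. Dynamic programming over sets of colors computes the part of (4) due to such paths in $2^\ell d^{O(1)}$ operations. Divide it by $p_\ell$ and average over $d^{C_0}$ colorings to obtain $\widehat A$.

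The *path lists* contain the matrix of ones and the standardization of each nonzero $\widehat A$, as $z$ ranges over $(d^{-1}\mathbb Z\cap[-d^2,d^2])^{K+1}$. With these lists, the whole procedure takes polynomially many arithmetic operations.

For any $\xi\in\mathbb R$, the score $R_e(h_{Y_e}+\xi)/\pi_{Y_e}-\xi$ has mean $h^{\rm T}p_e$. The leading term of its variance is
$$V_e(h,\xi)=\sum_kp_{ek}(h_k+\xi)^2/\pi_k .$$
This suggests the signal-to-noise ratio
$$\lambda(\pi)=\inf_{h\ne0,\ h^{\rm T}\mu=0}\ \max_{\xi\in\mathbb R}\ \frac{\|\mathbf P[h]\|_{op}^2}{\|V(h,\xi)\|_{op}} .$$
It satisfies $\lambda(t\pi)=t\lambda(\pi)$. Taking $\xi=0$ shows that, under (C1),

$$\lambda(\pi)\ge\kappa\,\theta(\mathbf P)^2\rho d.\tag{5}$$

**Theorem 3** *Let $\mathbf P$ be any fixed array with $\min_k\mu_k\ge\kappa$. Assume (C1), (C2) and $\lambda(s\pi)\ge1+\epsilon$. There are constants $C_0,C_D$, depending only on $K,\kappa,\epsilon,D$, such that for each fixed $\delta\in(0,1)$ the path lists give*
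$$\operatorname{diam}(\mathcal C)\le\frac{C_D}{\sqrt{\alpha\delta N}}$$
*with probability at least $1-\delta-o(1)$.*

**Remark 1** Theorem 3 needs no bound on the rank, no incoherence and no gap between singular values. In the setting of Corollary 1 it implies $b_*\le1/\liminf\lambda(a/d)$.

## 5. Examples

### 5.1 Two Groups of Customers and Restaurants

Let $K=2$, and let $u_i,v_j$ be independent uniform signs. Take
$$p_{ij1}=\mu_*+\vartheta u_iv_j,\qquad \pi_k=a_k/d,$$
where $m\asymp n$, $0<\vartheta<\min(\mu_*,1-\mu_*)$, and the four parameters are fixed. Put
$$\lambda_0=\vartheta^2\left(\frac{a_1}{\mu_*}+\frac{a_2}{1-\mu_*}\right).$$

**Theorem 4** *In this model $\lambda(\pi)\to\lambda_0$ in probability.*

*(a) If $\lambda_0>1$ and $\epsilon$ is small enough, the path lists give $\operatorname{diam}(\mathcal C)=O_p(N^{-1/2})$.*

*(b) If $\lambda_0<1$, there is $c_0>0$ such that, for large $d$, any valid set has diameter at least $c_0$ with probability at least $1-3\alpha$. Moreover, no estimator of $\mu_*$ or of $a_1/a_2$ is consistent throughout a neighborhood of $(\mu_*,\vartheta,a_1,a_2)$.*

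The attainable error thus drops from a constant to $N^{-1/2}$ as $\lambda_0$ crosses one. The threshold in Theorem 3 cannot be lowered, even with unlimited computation.

### 5.2 The Low-Rank Logistic Model without Covariates

Let $K=2$ and $p_{ij1}=\operatorname{expit}(\Theta_{ij})$. Suppose $\Theta$ has rank at most $r$, entries in $[-a,a]$ and empirical variance at least $v>0$, with $r,a,v$ fixed. This is the binary model of Jin et al. (2022) with covariate effect zero. At that value their pseudo-likelihood does not depend on $\Theta$.

Let $\Theta^\circ$ be $\Theta$ minus its average, let $h=(1-\mu_1,-\mu_1)^{\rm T}$, and let $c_a$ be the least slope of expit on $[-a,a]$. Then
$$c_a\|\Theta^\circ\|_F^2\le\operatorname{tr}(\mathbf P[h]^{\rm T}\Theta^\circ)\le\sqrt{r+1}\,\|\mathbf P[h]\|_{op}\|\Theta^\circ\|_F .$$
Under (C1) it follows that $\lambda(s\pi)\ge\kappa c_a^2v\,s\rho d/(r+1)$. For $m\asymp n$, Theorem 3 therefore applies once $N$ exceeds a constant multiple of $rd/v$.

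An observed entry follows the logistic model with parameter $\Theta_{ij}+\log(\pi_1/\pi_2)$. Subtracting $\log(\widehat w_2/\widehat w_1)$ from any estimator of this shifted matrix gives an estimator of $\Theta$ itself. The root mean squared error increases by only $O_p(N^{-1/2})$.

## 6. Related work

Mechanism (1) is a standard model in collaborative filtering (Marlin and Zemel, 2009). Its probabilities are often calibrated with an additional sample of randomly requested ratings (Schnabel et al., 2016). Jin et al. (2022) use covariates instead, building on Tang et al. (2003) and Zhao and Shao (2015). Li et al. (2024) and A et al. (2025) obtain nearly optimal completion rates up to a shift. Their models assume low rank, but allow cell-specific factors in the mechanism, under which the shift is not identifiable. Sportisse et al. (2020) prove identifiability in Gaussian factor models. Ma and Chen (2019), Bhattacharya and Chatterjee (2022) and Chen et al. (2026) let missingness depend on latent parameters rather than on a noisy response. To our knowledge, no earlier work characterizes when (1) can be learned from an arbitrary matrix, or attains the root-$N$ rate from boundedly many entries per row without covariates or an outcome model.

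Equation (2) with an observed instrument is classical (d'Haultfœuille, 2010; Wang et al., 2014). Learning an instrument on a separate sample appears in Angrist and Krueger (1995), and Lipton et al. (2018) use a predictor in this way for label shift. Step 4 is a test inversion in the manner of Anderson and Rubin (1949). Step 3 selects a barycentric spanner (Awerbuch and Kleinberg, 2008). Our main additions are the converse in Theorem 1 and its attainment for all arrays in Theorem 2.

The condition $\lambda>1$ is a Kesten–Stigum condition. Such conditions are known to govern weak recovery in block models and sparse matrix completion (Heimlicher et al., 2012; Mossel et al., 2015; Bordenave et al., 2023; Abbe et al., 2023). Our path calculation adapts Hopkins and Steurer (2017) to arbitrary bounded matrices. Mossel et al. (2024) prove a related equivalence between detection and weak recovery in block models. The notion of quasirandomness is that of Chung et al. (1989).

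Several tools in the proofs are also known. Lemma A.1 is a form of the less-noisy comparison of channels (Makur and Polyanskiy, 2018). Lemma A.2 resembles the area theorem of coding theory (Méasson et al., 2008). The proof of Theorem 2 uses the regularity method (Szemerédi, 1978) and a blowing-up argument (Ahlswede et al., 1976). We prove the versions that we need.

## 7. Conclusion

Under (1), the selection bias can be estimated at the parametric rate essentially when every recoding of the responses can be predicted from the rest of the matrix. Covariates are one source of such predictions, and the row and column structure is another.

The results concern finitely many response levels and a mechanism common to all cells. The latter assumption takes the place of the usual exclusion restriction. We have not treated the critical value $b=b_*$, and for general arrays we do not know whether $b_*$ can be reached in polynomial time. The lists were designed for the proofs and have not been tested numerically. By Lemma 1, the output of any practical completion algorithm may be used in them without loss of validity.

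# Appendix

## Appendix A. Some Lemmas

**Lemma A.1** *Let $\mathbf P$ be random, with all $p_e$ in a closed convex set $\mathcal S$. Let $W,W'$ be affine maps from $\mathcal S$ to strictly positive laws on finite sets, and suppose that*
$$\chi^2\{W'(p)\|W'(\bar p)\}\le\chi^2\{W(p)\|W(\bar p)\}\quad\text{for all }p,\bar p\in\mathcal S.$$
*On a given set of cells, let $Z$ and $Z'$ consist of conditionally independent draws from $W(p_e)$ and $W'(p_e)$. Then $E\{E(\psi\mid Z')^2\}\le E\{E(\psi\mid Z)^2\}$ for every bounded function $\psi$ of $\mathbf P$.*

**Proof:** Adding a constant to $\psi$ changes both sides equally, so assume $\psi\ge1$. Replace $W'$ by $W$ one cell at a time, conditioning on the other draws. It then suffices to treat one cell, with an arbitrary joint law of $(\psi,p)$. Put $\bar p=Ep$ and $p^\psi=E(\psi p)/E\psi$, both in $\mathcal S$. Then
$$E\{E(\psi\mid Z)^2\}=\sum_z\frac{[E\{\psi W(p)_z\}]^2}{W(\bar p)_z}=(E\psi)^2\left[1+\chi^2\{W(p^\psi)\|W(\bar p)\}\right].$$
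The same identity holds for $W'$. ∎

**Lemma A.2** *Let $Q\ll\widetilde Q$ be laws on $\{0,\dots,K\}^{n\times m}$. Let $Q^\tau,\widetilde Q^\tau$ be the laws after each cell is independently set to 0 with probability $1-\tau$. Put $a^\tau_{ek}=Q^\tau(O_e=k\mid\mathbf O_{-e})$, and define $\widetilde a^\tau_{ek}$ likewise. Then*
$$\int_0^1\frac1\tau\sum_e\sum_{k\ge1}E_{Q^\tau}\Big(\sqrt{a^\tau_{ek}}-\sqrt{\widetilde a^\tau_{ek}}\Big)^2{\rm d}\tau\le\mathrm{KL}(Q\|\widetilde Q).$$

**Proof:** Give each cell its own retention probability $\tau_e\in(0,1)$, and let $F$ be the divergence of the two resulting laws. Their supports do not depend on these probabilities, so $F$ is smooth. By data processing, $0\le F\le\mathrm{KL}(Q\|\widetilde Q)$.

By the chain rule, $F$ is a term free of $\tau_e$ plus $F_e$, the expected divergence of the conditional laws of $O_e$ given $\mathbf O_{-e}$. These conditional laws are affine in $\tau_e$ and agree at $\tau_e=0$. Hence $F_e$ is convex in $\tau_e$ and vanishes at zero, so $\partial F/\partial\tau_e\ge F_e/\tau_e$. Integrate along the diagonal and use $\mathrm{KL}(a\|\widetilde a)\ge\sum_k(\sqrt{a_k}-\sqrt{\widetilde a_k})^2$. ∎

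**Lemma A.3** *If $\sigma$ is a uniform permutation of a finite set $J$ and $|H_{jj'}|\le b$, then*
$$\log E\exp\sum_jH_{j\sigma(j)}\le \frac{e^{b+1}}{|J|}\sum_{j,j'}|H_{jj'}|.$$

**Proof:** Use $\exp(H_{jj'})\le1+e^b|H_{jj'}|$ and expand the product over $j$. Any $l$ prescribed images have probability at most $(|J|-l)!/|J|!\le(e/|J|)^l$. The expectation is therefore at most $\prod_j(1+e^{b+1}|J|^{-1}\sum_{j'}|H_{jj'}|)$. ∎

## Appendix B. Proof of Lemma 1

Condition on $\mathbf Y$, on all external randomness including the marks, and on the data outside $B_2$. The selected instruments are then fixed. By (2), $U_l(w_0)$ has mean zero and variance at most $\|w_0\|_\infty\sum_{e\in B_2}(M^l_e)^2$. Chebyshev's inequality and a union bound prove validity.

For the second claim, note that $N\ge\kappa d$. We first show that, with probability $1-o(1)$, uniformly in $M$ and $k$,

$$g^{(1)}_k(M)-g^{(2)}_k(M)=o(\rho)\qquad(M\in\mathcal L),\tag{6}$$

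$$g^{(1)}_k(M)=\frac{\pi_k}{mn}\sum_eM_ep_{ek}+o(\rho)\qquad(M\in\mathcal L_t,\ t\rho d\le2D).\tag{7}$$

For (6), condition on $\mathbf O$ and on all external randomness except the marks within $B_1\cup B_2$, whose cells are then split by fair coins. This fixes $\mathcal L$. With probability $1-o(1)$ at most $2N$ cells are observed. Hoeffding's inequality and a union bound then bound the difference by $O\{(mn)^{-1}(Nd^{3/4})^{1/2}\log d\}=o(\rho)$.

For (7), condition on $\tau$, on $\mathbf O^t$ and on the randomization of $\mathcal L_t$. The cells with $O^t_e=0$ independently satisfy $e\in B_1$ and $O_e=k$ with probability
$$\frac{\epsilon\pi_kp_{ek}}{1-t\pi^{\rm T}p_e}=\epsilon\pi_kp_{ek}\{1+O(1/d)\}.$$
With probability $1-o(1)$ there are only $O(d)$ other cells, simultaneously for these $t$. Omitting them changes the main term of (7) by $O(\rho\log d/d)$. Bernstein's inequality and a union bound control the fluctuation by $O[\{(Nd^{3/4})^{1/2}+d^{3/4}\log d\}/(mn)]=o(\rho)$.

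Now suppose $G\ge g_0$. For $v\in\mathbb R^K$, (7) gives
$$\max_{M\in\mathcal L}|v^{\rm T}g^{(1)}(M)|\ge\{G-o(1)\}\|\pi\circ v\|_2 .$$
So the vectors $g^{(1)}(M)$ span $\mathbb R^K$. By Cramer's rule and Step 3, each is a combination of the selected ones with coefficients in $[-1,1]$. Together with (6), this yields

$$\max_l|U_l(w)-U_l(w')|\ge\frac{\epsilon mnG}{2K}\|\pi\circ(w-w')\|_2\quad\text{for all }w,w'.\tag{8}$$

Hence $\widehat w$ exists and is unique. By Chebyshev's inequality, $\max_l|U_l(w_0)|\le(mn/\rho)^{1/2}\log d$ with probability $1-o(1)$. Then (8) gives $\|\pi\circ(\widehat w-w_0)\|_2\le1$ for large $d$.

Finally, take $w\in\mathcal C$ and put $y=\|\pi\circ(w-\widehat w)\|_2$. We have $\|w\|_\infty\le(2+y)/(\kappa\rho)$, so (8) gives $y\le C\sqrt{2+y}/(G\sqrt{\alpha N})$. For large $d$ this forces $y\le1$, and the bound follows. ∎

## Appendix C. Proof of Theorem 1

**(a)** We may assume $Q\ll Q'$. Apply Lemma A.2 with $\widetilde Q=Q'$, and let $\widehat p_e$ be the prediction under $\tau\pi$. By (1),
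$$\sum_{k\ge1}\widetilde a^\tau_{ek}/\pi'_k=\tau,\qquad\sum_{k\ge1}a^\tau_{ek}/\pi'_k=\tau(1+h^{\rm T}\widehat p_e).$$
Both $a^\tau_{ek}$ and $\widetilde a^\tau_{ek}$ are at most $2\tau\rho$. Subtracting the two identities and applying the Cauchy–Schwarz inequality gives
$$\tau^{-1}\sum_{k\ge1}\Big(\sqrt{a^\tau_{ek}}-\sqrt{\widetilde a^\tau_{ek}}\Big)^2\ge c\rho\,(h^{\rm T}\widehat p_e)^2 .$$
Sum over $e$, take expectations, integrate over $\tau\in[1-\epsilon,1]$, and use the monotonicity of $\Gamma$.

**(b)** For small $c$, each $p'_e$ is a probability vector and $\pi'\in(0,1]^K$. Define the linear map $W_\pi$ by
$$W_\pi(p)_k=\pi_kp_k\quad(k\ge1),\qquad W_\pi(p)_0=\sum_k(1-\pi_k)p_k .$$
Put $x_e=h^{\rm T}p_e$, and let $\delta_k$ be the point mass at $k$. Then
$$W_{\pi'}(p'_e)=W_\pi(p_e)+x_e\pi'_1(\delta_0-\delta_1).$$

We construct two more informative experiments. Let $u$ be the uniform probability vector, $\beta=\kappa\epsilon/4$, and
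$$\nu(x)=W_\pi(u)+\beta^{-1}x\pi'_1(\delta_0-\delta_1).$$
For $|x|\le c$, this is a law with $\nu(x)_1\ge\pi_1/(2K)$ and $\nu(x)_0\ge1/4$. Flag each cell independently with probability $\beta$, and reveal the flags. In both experiments, an unflagged cell emits a symbol from $W_\pi(p_e-\beta u)/(1-\beta)$. A flagged cell emits from $\nu(0)$ in the first experiment and from $\nu(x_e)$ in the second. Forgetting the flags gives $Q$ and $Q'$.

The flags and the unflagged symbols have the same joint law in both experiments. Reveal them first, and then reveal the flagged symbols in a fixed order. In the second experiment, the next symbol has conditional law $\nu(\check x_e)$, where $\check x_e$ is the current conditional mean of $x_e$. Also $\mathrm{KL}\{\nu(x)\|\nu(0)\}\le C\rho x^2$. Data processing, the chain rule and Jensen's inequality give

$$\mathrm{KL}(Q'\|Q)\le C\rho\sum_eE\{E(x_e\mid Z'_{-e})^2\},\tag{9}$$

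where $Z'$ records the flags and symbols of the second experiment. Here we used that the flag of $e$ is independent of $(\mathbf P,Z'_{-e})$.

It remains to compare $Z'$ with an ordinary sample. Let $W'(p)$ be the law of one flag and symbol in the second experiment. It is affine on the set $\mathcal S$ of probability vectors with entries at least $\kappa$. For $p,\bar p\in\mathcal S$ and $\Delta=p-\bar p$, write
$$\chi^2_\pi=\chi^2\{W_\pi(p)\|W_\pi(\bar p)\}=\sum_k\frac{\pi_k\Delta_k^2}{\bar p_k}+\frac{(\pi^{\rm T}\Delta)^2}{1-\pi^{\rm T}\bar p}.$$
This formula shows that $\chi^2_\pi\ge\kappa\rho\|\Delta\|_2^2$ and $\chi^2_{(1+\epsilon)\pi}\ge(1+\epsilon)\chi^2_\pi$. Since $\bar p-\beta u\ge(1-\epsilon/4)\bar p$,
$$\begin{aligned}\chi^2\{W'(p)\|W'(\bar p)\}&=\sum_{k=0}^K\frac{W_\pi(\Delta)_k^2}{W_\pi(\bar p-\beta u)_k}+\beta\chi^2\{\nu(h^{\rm T}p)\|\nu(h^{\rm T}\bar p)\}\\&\le\{(1-\epsilon/4)^{-1}+C\|h\|_2^2\}\chi^2_\pi\le\chi^2_{(1+\epsilon)\pi}\end{aligned}$$
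for small $c$. By Lemma A.1, the sum in (9) is at most $mn\,h^{\rm T}\Gamma\{(1+\epsilon)\pi\}h$.

**(c)** Take $h$ along an eigenvector for the least eigenvalue of $\Gamma\{(1+\epsilon)\pi\}$, with length equal to the claimed bound. By (b) and Pinsker's inequality, $Q$ and $Q'$ are within $\alpha$ in total variation. Under $Q$, a valid set therefore contains both $w_0$ and $w_0\circ(\mathbf 1+h)$ with probability at least $1-3\alpha$. Its diameter is then at least $\|h\|_2$. ∎

## Appendix D. Lemma for Theorem 2

We use the notation $Q_q$ of Section 2 for general arrays $q$. The next lemma says that any sparse sample is close in divergence to a block model.

**Lemma A.4** *Let $\kappa\le m/n\le1/\kappa$ and $0\le q_{ek}\le2D/d$. There is a block model $\widetilde q$ with entries at most $(2D+2)/d$ such that $\mathrm{KL}(Q_q\|Q_{\widetilde q})=o(d)$, uniformly in $q$.*

**Proof:** Constants here may depend on $D$. Fix $\eta,\zeta\in(0,1)$. Write $\|A\|_{\infty\to1}=\max x^{\rm T}Ay$, the maximum being over sign vectors. Given partitions of the rows and columns, let $\bar q$ be the block average of $q$. Let $\Delta_k$ be the matrix with entries $d(q_{ek}-\bar q_{ek})$, and let $\Delta_k^{IJ}$ be its restriction to the block $I\times J$. There are partitions, with a number of classes bounded in terms of $K,D,\zeta$, for which

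$$\sum_{k=1}^K\sum_{I,J}\|\Delta_k^{IJ}\|_{\infty\to1}\le\zeta mn.\tag{10}$$

To see this, start with the trivial partitions. If (10) fails, refine the classes by all the maximizing sign vectors. The array $d\bar q$ changes by more than $\zeta mn$ in entrywise $L_1$ norm. By Pythagoras' theorem, $(mn)^{-1}\sum_{e,k}(d\bar q_{ek})^2$ rises by at least $\zeta^2/K$. This quantity is at most $4KD^2$, so the process stops after boundedly many steps.

For large $d$, choose $\widetilde q$ on the grid and constant on the blocks, with $\eta/d\le\widetilde q-\bar q\le2\eta/d$. After reordering the rows and columns, which does not change $Q_{\widetilde q}$, it is a block model. Extend all arrays to $k=0$ by the probability of a blank, so that $\Delta_0=-\sum_{k\ge1}\Delta_k$.

By data processing, it suffices to bound the divergence when rows and columns are permuted only within their classes. The law given by $\widetilde q$ is then a product. Let $\sigma$ denote a random pair of such permutations. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ bounds the divergence by
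$$\log E\exp\sum_e\sum_{k=0}^K\frac{(q_{ek}-\widetilde q_{ek})(q_{\sigma(e)k}-\widetilde q_{ek})}{\widetilde q_{ek}}.$$
Each $\Delta_k$ sums to zero on every block. The exponent therefore equals
$$\sum_{e,k}\frac{(\bar q_{ek}-\widetilde q_{ek})^2}{\widetilde q_{ek}}+\sum_jH_{j\sigma(j)},\qquad H_{jj'}=\sum_{i,k}\frac{(\Delta_k)_{ij}(\Delta_k)_{\sigma(i)j'}}{d^2\,\widetilde q_{ijk}}.$$
The first sum is at most $C\eta d$. Fix the row permutation. Then $|H_{jj'}|\le C/\eta$, and for $j$ in a class $J$,
$$\sum_{j'\in J}|H_{jj'}|\le\frac{C}{\eta d}\sum_{k=0}^K\sum_I\|\Delta_k^{IJ}\|_{\infty\to1}.$$
Apply Lemma A.3 within each column class and use (10). The divergence is at most $(C\eta+Ce^{C/\eta}\zeta/\eta)d$. Choosing first $\eta$ and then $\zeta$ small proves the result. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

We record two facts that are also used in Appendix G.

First, take the largest $j$ with $(1-2\epsilon)(1-\epsilon)^{j+1}\ge s$, and put $\bar t=(1-2\epsilon)(1-\epsilon)^j$. Then $j=O(\log d)$, so $t=\tau\bar t$ occurs in Step 2, and

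$$s\le t\le\bar t\le2s.\tag{11}$$

Second, let $\|A\|=1$ and $\|h\|_2\le1$. The entries of $\mathbf P[h]$ lie in $[-1,1]$, so clipping $A$ at $\log d$ changes $\langle A,\mathbf P[h]\rangle$ by at most $1/\log d$.

**Proof of Theorem 2.** Write $\gamma=\gamma(s\pi)$. Apply Lemma A.4 to $q_{ek}=\bar t\pi_kp_{ek}$, and then Lemma A.2 to $Q_q$ and $Q_{\widetilde q}$. The conditional probabilities $a^\tau_{ek},\widetilde a^\tau_{ek}$ are $O(1/d)$. By Markov's inequality, outside a set of $\tau$ of probability $o(1)$,

$$\frac1{mn}\sum_{e,k}E\{d^2(a^\tau_{ek}-\widetilde a^\tau_{ek})^2\}=o(1).\tag{12}$$

Fix such a $\tau$ and a unit vector $h$. Work first with the shuffled array under $t\pi$. Put $x=\mathbf P[h]$ and $\widehat x_e=h^{\rm T}\widehat p_e$. Let $v_k$ be an integer nearest to $h_k/(t\pi_k)$, so that $v_k=O(d)$. Let $\widetilde x(o)$ be the matrix (3) for $\widetilde q$ and $v$.

Since $a^\tau_{ek}=t\pi_k\widehat p_{ek}$, (12) gives $E\|\widetilde x(\mathbf O^t)-\widehat x\|^2=o(1)$. Moreover,
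$$E\langle\widehat x,x\rangle=E\|\widehat x\|^2=h^{\rm T}\Gamma(t\pi)h\ge\gamma^2 .$$
Thus $F(o)=2\langle\widetilde x(o),x\rangle-\|\widetilde x(o)\|^2$ satisfies $EF(\mathbf O^t)\ge\gamma^2-o(1)$. The map $\widetilde x$ commutes with permutations of rows and columns, so the same bound holds for the unshuffled array. We work with that array from now on.

Because $F\le\|x\|^2\le1$, the set $\mathcal G=\{o:F(o)\ge\gamma^2/2\}$ has probability at least $\gamma^2/3$ for large $d$. On $\mathcal G$ we have $\widetilde x\ne0$ and $\langle\widetilde x,x\rangle/\|\widetilde x\|\ge\gamma/\sqrt2$.

Let $H$ be the Hamming distance from $\mathbf O^t$ to $\mathcal G$. The cells are independent, so the Efron–Stein inequality gives
$$\operatorname{var}(H)\le\sum_e\Pr(O^t_e\ne0)\le2Dd .$$
Also $(EH)^2\Pr(H=0)\le\operatorname{var}(H)$, so $EH=O(\sqrt d)$. Hence $H\le d^{2/3}$ with probability $1-o(1)$. In that case $\mathcal L_t$ contains an instrument with $\langle M,\mathbf P[h]\rangle\ge\gamma/2$.

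Apply this to a fixed $\gamma_0/4$-net of the unit sphere. Since $|\langle M,\mathbf P[h-h']\rangle|\le\|h-h'\|_2$, we obtain $G\ge\gamma/4$ with probability $1-o(1)$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** For (a), choose $\epsilon$ with $(1-3\epsilon)b>b_*$ and use Theorem 2 with $s=1-3\epsilon$. For (b), choose $\epsilon$ with $(1+\epsilon)b<b_*$. Then $\gamma\{(1+\epsilon)\pi\}\to0$ along a subsequence, and Theorem 1(c) applies.

For (c), suppose first that $\liminf\theta(\mathbf P)>0$. By (5) and Theorem 3, a valid set has diameter $O_p(N^{-1/2})$ for some finite $b$. The bound is uniform over reorderings of the array, so (b) gives $b_*\le b$.

For the converse, let the unit vector $h$ attain $\theta=\theta(\mathbf P)$ and put $x=\mathbf P[h]$. Let $\sigma$ be the shuffle, and let $\sigma'$ be a conditionally independent draw from its posterior given $\mathbf O$. By Jensen's inequality,
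$$\gamma(\pi)^2\le E\|E(x^\sigma\mid\mathbf O)\|^2=E\langle x^\sigma,x^{\sigma'}\rangle .$$
The mutual information satisfies $I(\sigma;\sigma')\le I(\sigma;\mathbf O)\le CN$. The last bound follows by comparing each cell with the law that gives mass $\rho/(2K)$ to each nonzero symbol.

For $y>0$, the Donsker–Varadhan inequality gives
$$yd\,E\langle x^\sigma,x^{\sigma'}\rangle\le CN+\log E\exp(yd\langle x,x^\sigma\rangle).$$
Fix the row permutation and apply Lemma A.3 with $H_{jj'}=(y/d)\sum_ix_{ij}x_{\sigma(i)j'}$. Here $|H_{jj'}|\le Cy$ and $\sum_{j'}|H_{jj'}|\le y\theta d$. We obtain
$$\gamma(\pi)^2\le C\rho d/y+e^{Cy+1}\theta .$$
If $\liminf\theta=0$, letting $y\to\infty$ shows that $\liminf\gamma(ba/d)=0$ for every $b$. ∎

## Appendix F. Lemmas for Theorem 3

In this appendix and the next, constants may depend on $D$, and $d$ is large. Put $\omega=(1+\epsilon/2)^{-1}$, so that $\omega^\ell\le1/d$ and $\ell=O(\log d)$.

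A *diagram* is a connected bipartite graph with at most $2\ell+2$ vertices, of which $v$ are marked. Its edges are divided into $b$ *segments*. A segment is a path between marked vertices whose interior vertices are unmarked and have degree two. All edges $f$ of a segment carry the same $n\times m$ matrix. This matrix has entries bounded by $C/d$ and operator norm at most $\beta_f$, where $\beta_f\ge1/2$. A *labeling* sends the two sides of the graph to rows and columns. Its weight is the product of the entries that its edges select.

**Lemma A.5** *The total weight of the injective labelings is at most $C^{v+b}d^{v-b}\prod_f\beta_f$ in absolute value. It differs from the total weight of all labelings by at most $C\ell^2/d$ times this bound.*

**Proof:** Summing freely over the interior of a segment of length $L$ gives an entry of an alternating product of its matrix and the transpose. Rows and columns of that matrix have Euclidean norm at most $C/\sqrt d$. The entry is therefore at most $C\beta_f^L/d$ in absolute value, also when $L=1$. Summing over the marked vertices proves the bound for all labelings.

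Möbius inversion expresses the injective sum through free sums in which some vertices on the same side are identified. The partitions that reduce the number of vertices by $k$ have total absolute Möbius coefficient at most $(2\ell+2)^{2k}$. Each involves at most $2k$ vertices. Marking an interior vertex raises both $v$ and $b$ by one, and each identification then removes one free label. These partitions therefore contribute at most $(C\ell^2/d)^k$ times the bound for all labelings. Sum over $k\ge1$. ∎

**Lemma A.6** *Let $Z$ have independent entries with $E|Z_e|\le C/d$ and $EZ_e^2\le C/d$. Suppose $S=EZ$ and $W=E(Z\circ Z)$ satisfy $\|S\|_{op}=1$ and $\|W\|_{op}\le\omega$. Put $S_\ell=(SS^{\rm T})^{(\ell-1)/2}S$. If $C_0$ is large enough, then $E\|\widehat A\|_F^2\le C$. Moreover, for every deterministic $X$ with entries bounded by $C/d$,*
$$\operatorname{tr}(\widehat A^{\rm T}X)=\operatorname{tr}(S_\ell^{\rm T}X)+o_p(1).$$

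**Proof:** Expand $E\|A\|_F^2$ over pairs of paths with common endpoints. Shared edges carry $W$ and the other edges carry $S$. Cut the second path at each vertex that lies on the first. Every piece is either a shared edge or an *excursion*.

Consider an overlap pattern with $a$ excursions and $u$ shared edges. Mark the two endpoints and the ends of all excursions. This gives a diagram with $v\le2a+2$. The union has cycle rank $a$, so $v-b=1-a$. By Lemma A.5, the pattern contributes at most $C^{a+1}d^{1-a}\omega^u$. We count patterns as follows.

- If $a=0$, the paths coincide and $u=\ell$.
- If $a=1$, the shared edges form an initial piece and a final piece. There are at most $u+1$ patterns for each $u$.
- If $a\ge2$, the ordered list of the ends and lengths of the excursions determines the pattern. There are at most $(\ell+1)^{3a}$ patterns.

Consequently,

$$E\|A\|_F^2\le Cd\,\omega^\ell+C\sum_{u\ge0}(u+1)\omega^u+Cd\sum_{a\ge2}\{C(\ell+1)^3/d\}^a\le C.\tag{13}$$

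Let $A^{(r)}$ be defined as in (4), with $X$ in place of $Z$ on the $r$th edge. The bound (13) also holds for $A^{(r)}$, uniformly in $r$. Indeed, it suffices to mark the ends of the at most two special edges. These edges become separate segments carrying $X$, $X\circ S$ or $X\circ X$, which changes only the constant.

The statistic $\Phi=\operatorname{tr}(A^{\rm T}X)$ is a sum over cycles in which one edge carries $X$. Lemma A.5 with $v=b=2$ gives
$$E\Phi=\operatorname{tr}(S_\ell^{\rm T}X)+O(\ell^2/d).$$
Further, $\Phi$ is multilinear in $Z$ and $\partial\Phi/\partial Z_e=\sum_{r=1}^\ell A^{(r)}_e$. By the Efron–Stein inequality,
$$\operatorname{var}(\Phi)\le\frac Cd\,E\Big\|\sum_rA^{(r)}\Big\|_F^2\le C\ell^2/d .$$

It remains to pass from $A$ to $\widehat A$. Given $Z$, each coloring yields an unbiased estimate of $A$. That estimate is bounded entrywise by $\bar A/p_\ell$, where $\bar A$ is (4) computed from $|Z|$. The count leading to (13), now with all $\beta_f=C$, gives $E\|\bar A\|_F^2\le C^\ell d$. Hence $E\|\widehat A-A\|_F^2\le C^\ell d^{1-C_0}$, which is $o(1)$ for large $C_0$. Since $\|X\|_F\le C$, both claims follow. ∎

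## Appendix G. Proof of Theorem 3

Condition on $\tau$ and take $t$ as in (11), so that $\lambda(t\pi)\ge1+\epsilon$. Let $h$ be a unit vector with $h^{\rm T}\mu=0$. Choose $\xi$ so that the matrix $V=V(h,\xi)$ for the mechanism $t\pi$ satisfies $\|\mathbf P[h]\|_{op}^2\ge(1+\epsilon)\|V\|_{op}$. The operator norm of $V$ is at least $d$ times its average entry. Therefore
$$d^2\ge\|\mathbf P[h]\|_{op}^2\ge\frac d{t\rho}\sum_k\mu_k(h_k+\xi)^2\ge\frac{d^2(\kappa+\xi^2)}{2D}.$$
It follows that $|\xi|\le C$ and $\|\mathbf P[h]\|_{op}\ge cd$.

Round the scores $z_0=-\xi$ and $z_k=(h_k+\xi)/(t\pi_k)-\xi$ to the grid. Then
$$EZ_e=h^{\rm T}p_e+O(1/d),\qquad E|Z_e|\le C,\qquad EZ_e^2=V_e+O(1)\le Cd.$$
Put $\varsigma=\|EZ\|_{op}\asymp d$. We have
$$\|E(Z\circ Z)\|_{op}\le\varsigma^2/(1+\epsilon)+O(d)\le\omega\varsigma^2 .$$
So $Z/\varsigma$ satisfies the hypotheses of Lemma A.6. Standardization ignores scale, and we may take $\widehat A$ to be computed from $Z/\varsigma$.

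Here $\operatorname{tr}(S_\ell^{\rm T}S)\ge1$ and $\|S_\ell\|_F\le\|S\|_F\le C$. For any $h'$, we also have $\|\mathbf P[h']/\varsigma-S\|_F\le C\|h'-h\|_2+o(1)$. Apply Lemma A.6 with $X=\mathbf P[h']/\varsigma$ for the $K$ coordinate vectors $h'$. By linearity,
$$\operatorname{tr}(\widehat A^{\rm T}\mathbf P[h'])/\varsigma\ge1-C\|h'-h\|_2-o_p(1),$$
uniformly over unit vectors $h'$. Thus there is $c_1>0$ such that, with probability $1-o(1)$,
$$\frac{\langle\widehat A,\mathbf P[h']\rangle}{\|\widehat A\|}\ge\frac{c}{\|\widehat A\|_F}\qquad\text{whenever }\|h'-h\|_2\le c_1 .$$

Let $h$ range over a $c_1$-net of the unit vectors orthogonal to $\mu$. The size of this net is bounded independently of $d$ and $\delta$. By Markov's inequality, all the corresponding norms $\|\widehat A\|_F$ are at most $C/\sqrt\delta$ with probability at least $1-\delta$. After clipping, every unit $h'$ orthogonal to $\mu$ then has an instrument with $\langle M,\mathbf P[h']\rangle\ge g$, where $g=c\sqrt\delta\le1$.

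Finally, write a general unit vector as $h=h^\circ+\bar h\mathbf 1$ with $\bar h=h^{\rm T}\mu$. The matrix of ones achieves $|\bar h|$. If $|\bar h|\le g/(4\sqrt K)$, then $\|h^\circ\|_2\ge3/4$, and the instrument for $h^\circ$ achieves at least $3g/4-|\bar h|\ge g/2$. Hence $G\ge g/(4\sqrt K)$, and Lemma 1 proves the theorem. ∎

## Appendix H. Proof of Theorem 4

The averages of the $u_i$ and of the $v_j$ tend to zero in probability, so $\mu_1\to\mu_*$. For the centered recoding $(1-\mu_1,-\mu_1)^{\rm T}$, the signal has operator norm $\vartheta d\{1+o_p(1)\}$. The matrix $V$ has the form $A_0\mathbf 1\mathbf 1^{\rm T}+A_1uv^{\rm T}$ with $|A_1|\le A_0$. Its operator norm is thus $A_0d\{1+o_p(1)\}$, uniformly in $\xi$. Minimizing the quadratic $A_0$ over $\xi$ gives $\{\pi_1/\mu_*+\pi_2/(1-\mu_*)\}^{-1}$. Hence $\lambda(\pi)\to\lambda_0$. Part (a) follows from Theorem 3, conditionally on the signs, when $(1-3\epsilon)\lambda_0>1+\epsilon$.

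For (b), constants may depend on the four parameters. Choose $\epsilon$ so that $b=(1+\epsilon)/(1-\epsilon)$ satisfies $b\lambda_0<1$. Let $Q_1$ be the law of the data under $b\pi$, and let $Q_0$ be the same law with $\vartheta=0$. With independent copies $u',v'$ of the signs,
$$1+\chi^2(Q_1\|Q_0)=E\prod_{i,j}(1+\eta\,u_iu'_iv_jv'_j),\qquad \eta=b\lambda_0/d+O(d^{-2}).$$
Let $\zeta$ be standard normal. Using $1+x\le e^x$, and then $\cosh x\le e^{x^2/2}$ twice, we bound this by
$$E\exp\{\eta^2m(u^{\rm T}u')^2/2\}=E\exp(\e\eta\sqrt m\,\zeta\,u^{\rm T}u')\le E\exp(\eta^2d^2\zeta^2/2)=(1-\eta^2d^2)^{-1/2}.$$
Therefore $\mathrm{KL}(Q_1\|Q_0)=O(1)$.

Let $h=(1-\mu_*,-\mu_*)^{\rm T}$, and fix a small $z>0$. The law $Q_0$ also arises under the mechanism $b\pi_k/(1+zh_k)$, with independent responses whose probabilities are $\mu_*(1+zh_1)$ and $(1-\mu_*)(1+zh_2)$. Theorem 1(a), applied at $b\pi$, therefore gives
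$$Nh^{\rm T}\Gamma\{(1+\epsilon)\pi\}h=O(1).$$
The claim about valid sets now follows from Theorem 1(c).

For estimators, apply Theorem 1(b) to $zh$. For every small $z$ it gives an alternative with divergence at most $Cz^2$. This alternative lies in the same model, with parameters
$$\mu_*'=\mu_*+z\mu_*(1-\mu_*),\qquad\vartheta'=(1-z\mu_*)\vartheta,\qquad a'_k=a_k/(1+zh_k).$$
Both $\mu_*$ and $a_1/a_2$ have changed, while the total variation distance stays below $1/2$ for small fixed $z$. No estimator of either quantity can be consistent at both points. ∎

## References

Y. A, G. Zhang, Y. Zeng, and B. Zhang. Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016, 2025.

E. Abbe, S. Li, and A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Annals of Statistics*, 51, 2023.

R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34, 1976.

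N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

T. W. Anderson and H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20, 1949.

J. D. Angrist and A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business and Economic Statistics*, 13, 1995.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

S. Bhattacharya and S. Chatterjee. Matrix completion with data-dependent missingness probabilities. *IEEE Transactions on Information Theory*, 68, 2022.

C. Bordenave, S. Coste, and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Foundations of Computational Mathematics*, 23, 2023.

X. Chen, X. Niu, G. Xu, and J. Zhu. Noisy matrix completion under informative missingness. arXiv:2610.04859, 2026.

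F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9, 1989.

X. d'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154, 2010.

S. Heimlicher, M. Lelarge, and L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In *FOCS*, 2017.

H. Jin, Y. Ma, and F. Jiang. Matrix completion with covariate information and informative missingness. *Journal of Machine Learning Research*, 23, 2022.

J. Li, J. Wang, R. K. W. Wong, and K. C. G. Chan. A pairwise pseudo-likelihood approach for matrix completion with informative missingness. In *NeurIPS*, 2024.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. In *ICML*, 2018.

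W. Ma and G. H. Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. In *NeurIPS*, 2019.

A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

B. M. Marlin and R. S. Zemel. Collaborative prediction and ranking with non-random missing data. In *ACM Conference on Recommender Systems*, 2009.

C. Méasson, A. Montanari, and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54, 2008.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

E. Mossel, A. Sly, and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv preprint, 2024.

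T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. Recommendations as treatments: debiasing learning and evaluation. In *ICML*, 2016.

A. Sportisse, C. Boyer, and J. Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. In *NeurIPS*, 2020.

E. Szemerédi. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*. CNRS, 1978.

G. Tang, R. J. A. Little, and T. E. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90, 2003.

S. Wang, J. Shao, and J. K. Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24, 2014.

J. Zhao and J. Shao. Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *Journal of the American Statistical Association*, 110, 2015.
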